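# The Cost of the Second Obstacle in Hamilton-Jacobi Reachability Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hirsch, Sharpless, Lee, and Herbert proposed the generalized reach-avoid (GRA) task as the common primitive of Hamilton-Jacobi reachability. It has a terminal set, a target tube, and a constraint tube. We ask how far it can be simplified. For Lipschitz data and bounded dynamics, the terminal set can be removed at no cost. To price the removal of a tube, we count the reach or avoid problems that must be solved, for the same system, to approximate the GRA value within $\varepsilon$ for all $[0,1]$-valued, 1-Lipschitz, time-varying data. The data of each solve are formed pointwise from the original data and earlier solutions.

Suppose these pointwise operations are monotone and do not read the coordinates of the state. For every system $\dot{\mathrm x}=f(\mathrm u,\mathrm d)$ with nonlinear Hamiltonian, the optimal number of solves is then $\Theta(\log(1/\varepsilon))$ if the Hamiltonian is convex or concave, and $\Theta(1/\varepsilon)$ otherwise. The second lower bound extends to every continuous system whose Hamiltonian is neither convex nor concave at one initial state. For certain switching systems that depend on $\varepsilon$, it holds without monotonicity.

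## I. Introduction

Hamilton-Jacobi reachability (HJR) decides whether a control task can be completed under worst-case disturbance by computing the value of a differential game [2]–[4]. Hirsch, Sharpless, Lee, and Herbert [1] list five canonical tasks: (I) terminal-set, (II) reach, (III) avoid, (IV) constrained terminal-set, and (V) reach-avoid. They show that all five are cases of one generalized reach-avoid (GRA) task, whose value function solves

$$-\min\{q-v,\ \max\{r-v,\ \partial_t v+H(x,t,\nabla_x v)\}\}=0.$$

The target function $r$ and the constraint function $q$ are *obstacles* in the PDE sense. Tasks (I)–(IV) have at most one obstacle. Task (V) and the GRA task have two.

Composite tasks are commonly treated by decomposition. One solves a sequence of fundamental tasks, forming the data of each from earlier solutions by pointwise minima and maxima [1], [5]–[7]. This method can also be applied to the primitive itself. Counter-Example 1 of [1] rules out one short formula for the GRA value, but it leaves three questions open:

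- Which ingredients of the GRA task are indispensable?
- How many calls to a solver for tasks (I)–(IV) replace one GRA solve?
- How does that number depend on the system?

**Primary contributions:** The results concern bounded Lipschitz data and the decompositions defined in Section III.

- For bounded dynamics, a GRA value function is exactly one reach-avoid value function (Observation 1).
- For bounded dynamics with one player, $O(\log(1/\varepsilon))$ single-obstacle solves give accuracy $\varepsilon$ (Theorem 1). Time stepping uses order $1/\varepsilon$.
- If the system is continuous and its Hamiltonian is neither convex nor concave at one initial state, every monotone coordinate-free decomposition needs order $1/\varepsilon$ solves (Theorem 2). This covers the dynamics of all three examples in [1].
- A logarithmic lower bound (Theorem 3) completes a dichotomy for these decompositions and all systems $\dot{\mathrm x}=f(\mathrm u,\mathrm d)$ with nonlinear Hamiltonian (Corollary 1).
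- For suitable switching systems, polynomial lower bounds hold for all coordinate-free decompositions and for all continuous ones (Theorem 4).

The closest earlier impossibility results that we know are qualitative and concern Boolean formulas on graphs. In branching-time logic, "until" cannot be defined from the unary operators [8]. In alternating-time logic, "release" cannot be defined from the original operators [9]. For uncontrolled processes, Bismut [10] solves a double-obstacle problem through coupled single-obstacle problems. We know of no earlier lower bound on the number of solves.

Logarithmically many rounds of one-player dynamic programming appear in [11], which uses value functions of two states. Our upper bound stays in the original state space by adapting the offset device for segmented scans [12]. Our lower bounds borrow the moving cut of [13] and the use of the Borsuk–Ulam theorem in [14].

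**Content of each section:** Section II recalls the setting and Section III defines decompositions. Section IV states the bounds, and Section V applies them to the systems of [1]. The longer proofs are in the appendix.

**Notation:** We write $\psi(a):=\min\{1,\max\{0,a\}\}$. Norms are Euclidean.

## II. Setup and Background

### A. Dynamics and value functions

Consider $\dot{\mathrm x}=f(\mathrm x,\mathrm u,\mathrm d,t)$ on $\mathbb R^n$, with measurable inputs taking values in compact sets $\mathcal U$ and $\mathcal D$. As in [1], $f$ is continuous in $(x,u,d)$ and measurable in $t$. It is locally Lipschitz and of linear growth in $x$, uniformly in the other variables. The Hamiltonian is

$$H(x,t,p):=\max_{u\in\mathcal U}\min_{d\in\mathcal D}\,p\cdot f(x,u,d,t).$$

The value of a payoff $J$ is $\inf_\delta\sup_{\mathrm u}J$, where $\delta$ ranges over the non-anticipative disturbance strategies. If $f$ does not depend on $d$, this is the supremum of $J$ over trajectories. If $f$ does not depend on $u$, it is the infimum. In either case we say that the system has *one player*.

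### B. The GRA task

Along a trajectory starting at time $t$, write $r_s=r(\mathrm x(s),s)$ and $q_s=q(\mathrm x(s),s)$. The reach-avoid, constrained terminal-set, and GRA payoffs are

$$J_{\rm RA}=\max_{s\in[t,T]}\min\Big\{r_s,\min_{\tau\in[t,s]}q_\tau\Big\},\qquad J_{\rm CT}=\min\Big\{\ell(\mathrm x(T)),\min_{\tau\in[t,T]}q_\tau\Big\},$$

and $J_{\rm GRA}=\max\{J_{\rm RA},J_{\rm CT}\}$. Their values are $V_{\rm RA}[r,q;T]$, $V_{\rm CT}[q,\ell;T]$, and $V_{\rm GRA}[r,q,\ell;T]$. The data are continuous, with $r\equiv-\infty$ and $q\equiv\infty$ allowed.

We use four facts from [1] about $V=V_{\rm GRA}[r,q,\ell;T]$.

- **(F1)** $V$ is continuous and real-valued (Lemma 3).
- **(F2)** For $S\le T$, we have $V=V_{\rm GRA}[r,q,V(\cdot,S);S]$ at all times $t\le S$ (Corollary 1).
- **(F3)** $1-J_{\rm GRA}[r,q,\ell;T]=J_{\rm GRA}[1-q,\,1-\min\{r,q\},\,1-\ell;\,T]$. This is the identity in the proof of Lemma 4, since $J_{\rm GRA}$ depends on $\ell$ only through $\min\{q(\cdot,T),\max\{r(\cdot,T),\ell\}\}$.
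- **(F4)** Continuous systems with the same Hamiltonian have the same GRA value functions (Theorem 3).

## III. Single-obstacle decompositions

Fix $T>0$. An instance $(r,q,\ell;T)$ is **standard** if its functions take values in $[0,1]$ and are 1-Lipschitz in $x$ and in $t$. If $\|f\|\le M$, these functions change at rate at most $L:=M+1$ along trajectories.

### A. Removing the terminal set

In [1], the GRA value is obtained as a limit of reach-avoid values. For standard instances no limit is needed.

**Observation 1.** *Suppose $\|f\|\le M$ and the instance is standard. Let $\tilde r:=\max\{r,\ \min\{\ell,q\}-L(T-t)\}$. Then $V_{\rm GRA}[r,q,\ell;T]=V_{\rm RA}[\tilde r,q;T]$.*

*Proof.* Along any trajectory,

$$\min\{\ell(\mathrm x(s)),q_s\}-L(T-s)\le\min\Big\{\ell(\mathrm x(T)),\min_{\tau\in[s,T]}q_\tau\Big\},$$

with equality at $s=T$. The second term of $\tilde r$ therefore contributes exactly $J_{\rm CT}$ to the reach-avoid payoff. ∎

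### B. Removing a tube

A **reach solve** and an **avoid solve** return, respectively,

$$\mathsf R[g,h;S]:=V_{\rm GRA}[g,\infty,h;S],\qquad \mathsf A[g,h;S]:=V_{\rm GRA}[-\infty,g,h;S].$$

Their payoffs are $\max\{\max_s g_s,h(\mathrm x(S))\}$ and $\min\{\min_s g_s,h(\mathrm x(S))\}$. We allow $g\equiv-\infty$ in a reach solve, so tasks (I)–(IV) are all included.

**Definition 1.** A **decomposition** with $N$ solves computes $w_1,\dots,w_N$ in order. Write $z_j:=(r,q,\ell,w_1,\dots,w_j)$. Each $w_j$ is a reach or avoid solve with terminal time $T_j\in[0,T]$ and data

$$g_j(x,t)=G_j\big(x,t,z_{j-1}(x,t)\big),\qquad h_j(x)=G'_j\big(x,z_{j-1}(x,T_j)\big).$$

We set $w_j:=0$ after time $T_j$. The output is $G(x,z_N(x,0))$.

The types of the solves, the times $T_j$, and the **gates** $G_j,G_j',G$ may depend on the system, the horizon, and the desired accuracy. They may not depend on the instance. On standard instances, the resulting $g_j$ and $h_j$ must be continuous.

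The decomposition has **accuracy** $\varepsilon$ if its output is within $\varepsilon$ of $V_{\rm GRA}[r,q,\ell;T](x,0)$ for every $x$ and every standard instance.

**Definition 2.** A decomposition is **monotone** if its gates are nondecreasing in each entry of $z$. It is **coordinate-free** if they have no explicit dependence on $x$. It is **continuous** if its gates are continuous.

Pointwise minima and maxima have all three properties. So do sums and continuous time-dependent increasing rescalings. For a given system, let $N(\varepsilon)$ be the least number of solves in a monotone coordinate-free decomposition of accuracy $\varepsilon$.

**Lemma 1.** *Giving the input of a one-player system to the other player does not change $N(\varepsilon)$.*

*Proof.* The exchange swaps suprema and infima over trajectories. Transform the instance by (F3), and replace each computed function $w$ by $1-w$. This swaps reach and avoid solves. Both the arguments and the value of each gate are reversed in order, so the gate stays monotone. ∎

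## IV. Bounds on the number of solves

### A. Upper bounds

**Theorem 1.** *Suppose $\|f\|\le M$ and $0<\varepsilon\le LT$.*

*(i) $N(\varepsilon)\le\lceil LT/\varepsilon\rceil$.*

*(ii) If the system has one player, then $N(\varepsilon)\le4\lceil\log_2(LT/\varepsilon)\rceil+1$.*

*Both decompositions can be chosen continuous.*

*Proof.* See Appendix A. ∎

Part (i) is ordinary time stepping. In part (ii), a staircase function of time is added to the constraint, so that one avoid solve treats many time intervals independently. Every four solves double the time over which a target is detected.

### B. Lower bounds

**Theorem 2 (Two players).** *Suppose $f$ is continuous for $x$ near $x_0$ and small $t\ge0$, and $H(x_0,0,\cdot)$ is neither convex nor concave. Then there is $c>0$ such that $N(\varepsilon)\ge c/\varepsilon$ for all small $\varepsilon$.*

*Proof.* See Appendix B. ∎

The proof builds a narrow channel whose walls are alternately targets and forbidden regions. The GRA value carries one bit along the whole channel. Outside it, the data alternate in time between their lowest and highest values. An avoid solve loses the bit at a low phase, and a reach solve loses it at a high phase.

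**Theorem 3 (One player).** *Suppose $f=f(u,d)$ and $H$ is convex or concave but not linear. Then there is $C$ such that $N(\varepsilon)\ge\frac12\log_2(1/\varepsilon)-C$ for all small $\varepsilon$.*

*Proof.* See Appendix C. ∎

**Corollary 1 (Dichotomy).** *Suppose $f=f(u,d)$ and $H$ is not linear. As $\varepsilon\to0$,*

$$N(\varepsilon)=\begin{cases}\Theta(\log(1/\varepsilon))&\text{if $H$ is convex or concave,}\\ \Theta(1/\varepsilon)&\text{otherwise.}\end{cases}$$

*In particular, no monotone coordinate-free decomposition is exact.*

*Proof.* A convex $H$ is the support function of a compact convex set $F$. By (F4), we may replace the system by $\dot{\mathrm x}=\mathrm u\in F$. A concave $H$ similarly corresponds to $\dot{\mathrm x}=\mathrm d\in F$. Now apply Theorems 1–3. ∎

### C. More general gates

**Theorem 4.** *There is an absolute constant $c>0$ such that the following hold whenever $0<\varepsilon\le c\min\{1,T\}$.*

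*(i) For some system on $\mathbb R^2$ with $\|f\|\le1$, every coordinate-free decomposition of accuracy $\varepsilon$ has at least $cT/\varepsilon$ solves.*

*(ii) For each $n\ge2$ and some system on $\mathbb R^n$ with $\|f\|\le1$, every continuous decomposition of accuracy $\varepsilon$ has at least $c(T/\varepsilon)^{1-1/n}$ solves.*

*These systems are piecewise constant in time and depend on $T$ and $\varepsilon$.*

*Proof.* See Appendix D. ∎

Neither part assumes monotonicity, and part (ii) lets the gates read the state. Part (i) matches Theorem 1(i) up to a constant. So does part (ii) when $n\ge\log_2(T/\varepsilon)$.

**Remark 1.** All of our hard instances have $\ell=0\le r$. The lower bounds therefore apply to the reach-avoid task (V) as well.

## V. Examples

### A. The counter-example of [1]

Counter-Example 1 of [1] has $H(p)=\min\{p,0\}$, which is concave. The formula $\max\{V_{\rm RA},V_{\rm CT}\}$ fails for this system, yet $N(\varepsilon)=\Theta(\log(1/\varepsilon))$. Failure of that formula is thus not enough to make the second obstacle expensive.

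### B. The drone and the warehouse robots

For the drone in Example 1 of [1],

$$H(s,1)=\sqrt{1+s^2}+\min\{-1.1s,\,2s\}-1.1.$$

This is strictly convex for $s>0$ and has a concave kink at $0$. For the robots in Example 2,

$$H(s,0,1,0)=|s|+0.5-0.2\sqrt{1+s^2}.$$

This is strictly concave for $s>0$ and has a convex kink at $0$. Both systems have $N(\varepsilon)=\Theta(1/\varepsilon)$.

For the robots, the conclusion holds with $0.2$ replaced by any positive disturbance bound. With bound zero, the cost is logarithmic.

### C. Optimal dosing

Consider Example 3 of [1] during an infusion, with positive parameters and drug concentrations. Up to a linear term,

$$H=\max\{p_1,0\}+\max\{p_2,0\}-d_{\max}\|(\alpha_1\mathrm D_1p_1,\ \alpha_2\mathrm D_2p_2)\|.$$

Along $p=(s,1,0,0)$, this has a convex kink at $0$ and is strictly concave for $s>0$. Theorem 2 applies.

## VI. Scope and Limitations

The lower bounds are worst-case statements over instances with moving tubes. They do not say that the particular targets and constraints used in [1] are hard.

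Every solve uses the original dynamics, and each gate reads one point of space-time. Added states, running costs, and nonlocal gates are outside the model. Theorems 2 and 3 assume monotone coordinate-free gates, and we do not determine the cost of more general gates for a fixed system. For linear Hamiltonians we prove only the upper bound.

## VII. Conclusion

For Lipschitz data and bounded dynamics, the terminal set of the GRA task can be absorbed into the target. The two obstacles are much harder to separate. For $\dot{\mathrm x}=f(\mathrm u,\mathrm d)$ with nonlinear Hamiltonian and monotone coordinate-free gates, separating them has logarithmic cost in the convex and concave cases. In every other case, time stepping is optimal up to a constant factor.

## Appendix

### A. Proof of Theorem 1

Write $V=V_{\rm GRA}[r,q,\ell;T]$.

**(i)** Let $m=\lceil LT/\varepsilon\rceil$ and $t_i=iT/m$. Set $W_m=\min\{q(\cdot,T),\max\{r(\cdot,T),\ell\}\}=V(\cdot,T)$ and

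$$W_i=\min\big\{q(\cdot,t_i),\ \max\{r(\cdot,t_i),\ \mathsf R[-\infty,W_{i+1};t_{i+1}](\cdot,t_i)\}\big\}.$$

Suppose $|W_{i+1}-V(\cdot,t_{i+1})|\le\varepsilon$. Along a trajectory from $(x,t_i)$, the functions $r$ and $q$ change by at most $\varepsilon$ before time $t_{i+1}$. The payoff in (F2), with $S=t_{i+1}$, is therefore within $\varepsilon$ of

$$\min\{q(x,t_i),\max\{r(x,t_i),W_{i+1}(\mathrm x(t_{i+1}))\}\}.$$

Taking values gives $|W_i-V(\cdot,t_i)|\le\varepsilon$. By induction, the output $W_0$ has accuracy $\varepsilon$.

**(ii)** By the transformation in Lemma 1, we may assume that the player is the controller. Put $U_0=\min\{r,q\}$ and $\lambda_k=2^k\varepsilon/L$. We obtain $U_{k+1}$ from $U_k$ with four avoid solves.

Divide $[0,\infty)$ into consecutive blocks of length $\lambda_k/2$. For $e\in\{0,1,2,3\}$, call a block an *$e$-window* if its index is $e$ modulo 4. Let $\theta_e^+$ start at zero, rise linearly by one on the first half of each $e$-window, and be constant elsewhere. Define $\theta_e^-$ in the same way using second halves. Set

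$$g_e=\theta_e^-+\min\{q,\ U_k+1-(\theta_e^+-\theta_e^-)\},$$

$$w_e=\mathsf A[g_e,\ \theta_e^-(T)+U_k(\cdot,T);\ T],\qquad U_{k+1}=\max\Big\{U_k,\ \max_e\,(w_e-\theta_e^+)\Big\}.$$

These gates are continuous, monotone, and coordinate-free.

*(Step 1) We show that $0\le U_k\le V$.* This holds for $k=0$. Assume it for $k$, and fix $t$ and $e$. Let $s$ be the first midpoint of an $e$-window in $[t,T]$, or $T$ if there is none.

On $[t,s]$ we have $\theta_e^-\le\theta_e^+(t)$. At a midpoint we have $\theta_e^+-\theta_e^-=1$. The payoff defining $w_e$ is thus at most

$$\theta_e^+(t)+\min\Big\{V(\mathrm x(s),s),\ \min_{\tau\in[t,s]}q_\tau\Big\}.$$

By (F2), $w_e-\theta_e^+\le V$.

*(Step 2) We bound $U_k$ from below.* Fix a trajectory starting at time $0$ and a time $\tau\le T$. Let $\gamma=\min\{r_\tau,\min_{s\in[0,\tau]}q_s\}-\varepsilon$. We claim that $U_k\ge\gamma$ along the trajectory during $[\tau-\lambda_k,\tau]\cap[0,T]$.

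For $k=0$, this follows from the rate bound $L$. Assume it for $k$. If $\tau\le\lambda_k$, there is nothing more to prove. Otherwise $[\tau-\lambda_k,\tau]$ contains a block $[a,a+\lambda_k/2]$, which is an $e$-window for some $e$.

On $I=[a-3\lambda_k/2,a]\cap[0,T]$, both staircases equal a constant $\theta$. Along the trajectory, $g_e\ge\theta+\gamma$ holds:

- on $I$, because $q\ge\gamma$ and $U_k+1\ge\gamma$;
- on the window, because $q\ge\gamma$ and $U_k\ge\gamma$;
- after the window, because $\theta_e^-\ge\theta+1$.

The terminal function is also at least $\theta+1$. Since $w_e$ is a supremum over trajectories, $w_e-\theta_e^+\ge\gamma$ along ours during $I$. As $a-3\lambda_k/2\le\tau-2\lambda_k$, the claim follows for $k+1$.

For $k=\lceil\log_2(LT/\varepsilon)\rceil$, the two steps give $V_{\rm RA}-\varepsilon\le U_k\le V$ at time $0$. With only a controller, $V=\max\{V_{\rm RA},V_{\rm CT}\}$. The output $\max\{U_k,\mathsf A[q,\ell;T]\}$ therefore has accuracy $\varepsilon$. ∎

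### B. Proof of Theorem 2

For a function $H$ on $\mathbb R^n$, let $H^*(p):=-H(-p)$.

**Lemma 2.** *Let $H$ be continuous, positively homogeneous, and neither convex nor concave. After possibly exchanging $H$ and $H^*$, there are a two-dimensional subspace $\Pi$, a vector $v\in\Pi$, and unit vectors $\nu_1,\dots,\nu_4\in\Pi$ with the following properties. The $\nu_i$ are in cyclic order, with consecutive angles in $(0,\pi)$, and*

$$H(\nu_i)>v\cdot\nu_i\quad(i=1,3),\qquad H^*(\nu_i)>v\cdot\nu_i\quad(i=2,4).$$

*Moreover, one of the following holds:*

*(a) $\nu_3=-\nu_1$ and $\nu_4=-\nu_2$;*

*(b) $H(\nu_i)>v\cdot\nu_i$ for all $i$, and $-\nu_1$ is a positive combination of $\nu_2$ and $\nu_4$.*

*Proof.* Suppose first that $H(p)>H^*(p)$ and $H(p')<H^*(p')$ for some $p,p'$. Since $H-H^*$ is even and positively homogeneous, these vectors are independent. Choose $v$ in their span with

$$H^*(p)<v\cdot p<H(p),\qquad H(p')<v\cdot p'<H^*(p').$$

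Normalizing $p,p',-p,-p'$ gives (a).

Otherwise, after an exchange, $H\ge H^*$ everywhere. Then $H$ is convex on every line through the origin. Since $H$ is not convex, there are independent $p,p'$ with $H(p+p')>H(p)+H(p')$. Choose $v$ in their span with

$$v\cdot p>H(p),\qquad v\cdot p'>H(p'),\qquad v\cdot(p+p')<H(p+p').$$

For $\nu=-p$ and $\nu=-p'$, we have $H(\nu)\ge H^*(\nu)>v\cdot\nu$. By continuity, $H(\nu)>v\cdot\nu$ also holds for $\nu=-p-\eta p'$ with small $\eta>0$. Normalizing $p+p',\,-p,\,-p-\eta p',\,-p'$ gives (b). ∎

*Proof of Theorem 2.* Apply Lemma 2 to $H(x_0,0,\cdot)$. Assume for now that no exchange is needed. Throughout, we consider only points reachable from $(x_0,0)$. Values at such points depend only on data at such points.

**(Step 1) Pushes.** Let $\lambda=3\varepsilon(2+\|v\|)$ and use the coordinates

$$y=\frac{\operatorname{proj}_\Pi(x-x_0)-vt}{\lambda},\qquad s=\frac t\lambda,\qquad \xi=\nu_1\cdot y.$$

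By continuity, there are $T_0\in(0,T]$ and $\mu,M>0$, independent of $\varepsilon$, such that the following hold for $t\le T_0$.

- All trajectories satisfy $\|dy/ds\|\le M$.
- For $i=1,3$, and for every $i$ in case (b), a constant control ensures $\nu_i\cdot dy/ds\ge\mu$.
- For $i=2,4$, a response $d=d_i(u)$ ensures the same inequality.

The last item uses $H^*(p)=\min_u\max_d p\cdot f$. By compactness of $\mathcal U$, the response can be chosen Borel with finitely many values. It defines a non-anticipative strategy. We call these controls and responses *pushes*.

In both cases of Lemma 2, the controller has at every $y$ a push with $\nu_i\cdot y\ge0$. The disturbance has one with $\nu_i\cdot y\ge-C\max\{\xi,0\}$, for a fixed $C>0$.

Let

$$\alpha=\max\{-\nu_1\cdot y,-\nu_3\cdot y\},\qquad\beta=\max\{-\nu_2\cdot y,-\nu_4\cdot y\}.$$

The set $K=\{\alpha\le1,\beta\le1\}$ is a quadrilateral circumscribed about the unit circle, and its opposite sides are disjoint. Hence, for some $\eta\in(0,1)$, the smaller term in each maximum is at most $1-\eta$ on $K$. Choose $A$ with $(1-\eta)(A+1)+M\le A$. Choose $R$ with $(A+1)K\subseteq\{\|y\|\le R-1\}$.

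Starting from $y=0$, the controller can keep $\alpha\le A$ until $\beta$ first equals $A+1$. At each integer time $s$, it selects the push whose term attains $\alpha$. That term then decreases, while the other stays at most $(1-\eta)(A+1)+M\le A$ for one time unit. Against a non-anticipative strategy, this control is constructed one interval at a time. Likewise, the disturbance can keep $\beta\le A$ until $\alpha$ first equals $A+1$.

**(Step 2) Two instances.** Define

$$D(X)=\frac{R+CX}{\mu},\qquad Z=R+1+M\Big(D(R+1)+\frac R\mu+2\Big),\qquad P=D(Z)+\frac R\mu+2.$$

Let $\omega(s)$ have period $P$. Each period starts with a *high phase* of length $D(Z)$, on which $\omega=1$. This is followed by a linear descent of length one, a *low phase* of length $R/\mu$ on which $\omega=0$, and a linear ascent of length one.

Consider a monotone coordinate-free decomposition with $N$ solves, and suppose that

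$$\lambda(2PN+P+2)\le T_0.\tag{1}$$

Let $S$ be the first start of a low phase at or after $2PN$. Redefine $\omega=0$ from $S$ onward. Put

$$\chi=\psi(\min\{R-\|y\|,\ S+2-s\}),\qquad [g]=\min\{\max\{g,\omega-\chi\},\ \omega+\chi\}.$$

For $g$ with values in $[0,1]$, we have $[g]=g$ where $\chi=1$ and $[g]=\omega$ where $\chi=0$. For $a\in\{0,1\}$, define

$$q=[\,1-\psi(\alpha-A)\,],\qquad r^a=\big[\max\{\psi(\beta-A),\ a\,\psi(s-S)\}\big],\qquad\ell=0.$$

Values are measured here in units of $3\varepsilon$. For $\varepsilon\le1/3$, the choice of $\lambda$ makes both instances standard. They coincide for $s\le S$.

For $a=1$, the controller's strategy from Step 1 keeps $q=1$ until $\beta=A+1$ or $s=S+1$. At that time $r^1=1$. For $a=0$, the disturbance's strategy keeps $r^0=0$ until $\alpha=A+1$ or $s=S+2$. At that time $q=0$.

The two GRA values at $(x_0,0)$ therefore differ by $3\varepsilon$. We will show that the two outputs there are equal.

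**(Step 3) Comparison with the background.** Run the decomposition on $r=q=\omega$, $\ell=0$, and mark the resulting functions with a bar. They depend only on time, because the gates are coordinate-free.

Let $\mathcal G$ be the set of points from which some controller push, held forever, ensures $r^0,r^1,q\ge\omega$ from then on. That push keeps the state in $\mathcal G$. Define $\mathcal B$ in the same way, using disturbance pushes and $r^0,r^1,q\le\omega$. In both instances,

$$z_j\ge\bar z_j\ \text{ on }\mathcal G,\qquad z_j\le\bar z_j\ \text{ on }\mathcal B.\tag{2}$$

This follows by induction on $j$. Monotone gates preserve the inequalities. A solve preserves them because the relevant player can remain in $\mathcal G$ or $\mathcal B$, and its payoff is monotone in its data.

The data equal $\omega$ when $\|y\|\ge R$ or $s\ge S+2$. They are at least $\omega$ in low phases and at most $\omega$ in high phases. Step 1 therefore gives the following facts.

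- **(G)** $\mathcal G$ contains $\{\xi\ge R\}$ and the whole time slice at the start of each low phase. From any point, the controller can ensure that the state lies in $\mathcal G$ at all times at least $R/\mu$ later.
- **(B)** Consider a point with $\xi\le X$, where $X\ge0$. It lies in $\mathcal B$ if it is in a high phase with at least $D(X)$ time remaining. In any case, the disturbance can ensure from this point that the state lies in $\mathcal B$ at all times at least $D(X)$ later.

**(Step 4) An insulated region.** Let $e_k=kP+D(Z)-D(R+1)$. Define $\zeta(0)=Z$ and

$$\zeta(s)=R+1+M\max\{s-e_k,0\}\qquad\text{for }kP<s\le(k+1)P.$$

Then $R+1\le\zeta\le Z$ and $\zeta(kP)=Z$. Let $\mathcal Z=\{\xi\le\zeta(s),\ s\le S\}$. Say that a function *agrees* on a set if it is the same there for both instances.

*Claim.* Suppose a solve has terminal time at most $S$, its data agree on $\mathcal Z$, and its value agrees on $\mathcal G\cap\mathcal B$. Then its value agrees on $\mathcal Z$.

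To prove this, work backward in time using (F2). During $[e_k,(k+1)P]$, the boundary $\zeta$ advances at speed $M$, so no trajectory leaves $\mathcal Z$.

During $[kP,e_k]$, the points of $\mathcal Z$ with $\xi\ge R$ lie in $\mathcal G\cap\mathcal B$ by (G) and (B), so the value agrees there. A trajectory from any other point of $\mathcal Z$ stays in $\{\xi\le R+1\}$ for time $1/M$. Applying (F2) in steps of at most that length proves the claim.

**(Step 5) Each solve gains at most two periods.** We show that $z_j$ agrees on $\mathcal Z\cap\{s\le S-2Pj\}$. This holds for $j=0$. Assume it for $j-1$, and put $S'=S-2P(j-1)$.

By (2), $w_j$ agrees on $\mathcal G\cap\mathcal B$. If solve $j$ terminates by time $S'$, the claim finishes the step. Assume that it terminates later.

Suppose it is an avoid solve. Choose $s^*\in[S'-P,S']$ at the start of a low phase, and put $\gamma=\bar w_j(s^*)$. By (F2), for $s\le s^*$,

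$$\min\{w_j,\gamma\}=\mathsf A\big[g_j,\ \min\{w_j(\cdot,s^*),\gamma\};\ s^*\big].$$

By (G) and (2), this terminal function is the constant $\gamma$. The claim shows that $\min\{w_j,\gamma\}$ agrees on $\mathcal Z$ up to time $s^*$.

From a point of $\mathcal Z$ with $s\le s^*-P$, the disturbance can force the state into $\mathcal B$ at time $s^*$, by (B). There $w_j\le\gamma$. Since this is an avoid solve, (F2) gives $w_j\le\gamma$ at the starting point as well. Hence $w_j$ itself agrees on $\mathcal Z\cap\{s\le S'-2P\}$.

Suppose instead that it is a reach solve. Choose $s^*\in[S'-P,S']$ at the start of a high phase, and put $\gamma=\bar w_j(s^*)$. For $s\le s^*$,

$$\max\{w_j,\gamma\}=\mathsf R\big[g_j,\ \max\{w_j(\cdot,s^*),\gamma\};\ s^*\big].$$

By (B) and (2), this terminal function equals $\gamma$ on $\mathcal Z$. The claim applies again. By (G), (2), and (F2), we have $w_j\ge\gamma$ whenever $s\le s^*-P$. This completes the induction.

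The point $(x_0,0)$ lies in $\mathcal Z$, and $S\ge2PN$. The two outputs are therefore equal. Thus (1) fails for every decomposition of accuracy $\varepsilon$, which gives $N\ge c/\varepsilon$ for small $\varepsilon$.

Finally, suppose Lemma 2 requires the exchange. Swap $\alpha$ and $\beta$ in the data, and swap the high and low phases within each period. Keep the definition of $S$. The argument then applies with the two players, the two types of solve, and the directions of the inequalities between values exchanged. ∎

### C. Proof of Theorem 3

By (F4) and Lemma 1, we may assume $\dot{\mathrm x}=\mathrm u\in F$, where $F$ is compact, convex, and not a single point. Choose a unit vector $p$ with $p\cdot F=[v,v+\sigma]$ and $\sigma>0$. Set

$$y=\frac{p\cdot x-vt}{\sigma\lambda},\qquad s=\frac t\lambda.$$

Then $dy/ds$ is an arbitrary input in $[0,1]$. From data depending only on $(y,s)$, a coordinate-free decomposition produces functions of $(y,s)$ only.

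Measure values in units of $3\varepsilon$. Take $\lambda=C_0\varepsilon$, with the constant $C_0$ large enough that the instances below are standard. The *reference* instance is

$$r=\psi(y-1),\qquad q=\psi(|y-1|),\qquad\ell=0.$$

For each integer $k\in[0,T/\lambda]$, instance $k$ replaces $r$ by

$$r^k=\max\{r,\ \min\{\psi(-y),\,1-|s-k|\}\}.$$

At $(y,s)=(-1,0)$, the reference value is $0$, because $q(1)=0$. The value of instance $k$ is $1$, obtained by waiting.

Fix a monotone coordinate-free decomposition of accuracy $\varepsilon$. Let $\phi$ be any datum or value that it computes on the reference instance, and let $\phi^k$ be its counterpart on instance $k$. Then:

- **(P1)** $\phi\le\phi^k$, with equality for $y\ge0$.
- **(P2)** $\phi^k(y,s)\le\phi(2,s)$, with equality for $y\ge2$.
- **(P3)** $\phi(\cdot,s)$ is nondecreasing on $(-\infty,0]$.

The initial data have these properties, and gates preserve them. Solves preserve (P1) and (P2) because trajectories are nondecreasing and may wait. For (P3), let $y<y'\le0$. If $\mathrm y$ is a trajectory from $y$, then $\max\{\mathrm y,y'\}$ is a trajectory from $y'$ with at least the same payoff.

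Say that $k$ is *$j$-visible* at time $s$ if $z_j^k(y,s)\ne z_j(y,s)$ for some $y\ge-1$. Let $n_j$ be the largest number of indices that are $j$-visible at some time in a single closed unit interval. Clearly $n_0\le3$. We prove that $n_j\le4n_{j-1}$.

Fix a unit interval $[i,i+1]$. Write solve $j$ as $w$, with data $g,h$ and rescaled terminal time $S$. Suppose that $w^k(y,s)>w(y,s)$ for some $y\ge-1$ and $s\in[i,i+1]$. Choose a trajectory $\mathrm y$ from $(y,s)$ whose payoff $\gamma$ in instance $k$ exceeds $w(y,s)$.

*Reach solve.* The payoff $\gamma$ is attained by $g^k$ or $h^k$ at some time $s'$. The reference datum at that point is at most $w(y,s)$, so $k$ is $(j-1)$-visible at $s'$.

If $s'\ge s+3$, the controller could reach $2$ by time $s'$. Property (P2) would then give $w(y,s)\ge\gamma$, a contradiction. Hence $s'\in[i,i+4]$.

*Avoid solve.* Put $s_1=i+2$, and suppose that $k$ is not $(j-1)$-visible during $[i,s_1]$. The two payoffs of $\mathrm y$ differ, so $S>s_1$. By (P1), we also have $\mathrm y(s_1)<0$.

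The trajectory that moves from $(y,s)$ to $0$ at full speed and waits there lies between $\mathrm y$ and $0$ until time $s_1$. By (P3), $w(y,s)\ge\min\{\gamma,w(0,s_1)\}$. Therefore

$$\gamma_1:=w(0,s_1)<\gamma.$$

Let $b$ be the first time in $[s_1,S]$ at which $g(0,b)\le\gamma_1$, or $S$ if there is none. This time does not depend on $k$.

Waiting at $0$ shows that $w(0,\cdot)\le\gamma_1$ on $[s_1,b)$. By (F1), the same holds at $b$. On the other hand, $w^k\ge\gamma$ along $\mathrm y$. Property (P1) then shows that $\mathrm y$ does not reach $0$ by time $b$.

Now either $g(0,b)\le\gamma_1$, or $b=S$ and $h(0)\le\gamma_1$. By (P3), the same inequality holds at $\mathrm y(b)$. The corresponding datum of instance $k$ is at least $\gamma$ there. Hence $k$ is $(j-1)$-visible at time $b$.

For either type of solve, every index that is $j$-visible during $[i,i+1]$ is $(j-1)$-visible during one of four fixed unit intervals. Thus $n_N\le3\cdot4^N$.

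Accuracy requires every index to be $N$-visible at time $0$. Hence $T/(C_0\varepsilon)\le3\cdot4^N$. ∎

### D. Proof of Theorem 4

We work with horizon $T'=T/(5\varepsilon)$ and rescale at the end. Let $m\ge0$ be the largest integer with $(2m+1)\pi\rho\le T'$, where

$$\rho=4/\pi\ \text{ in part (i)},\qquad\rho=4(m+1)^{1/(n-1)}\ \text{ in part (ii)}.$$

Such an integer exists when $c$ is small. By maximality, $m+1$ is at least the claimed bound, again for a small absolute $c$. It suffices to rule out decompositions with $N\le m$ solves.

**(Step 1) The system.** Divide $[0,T']$ into $2m+1$ phases of equal length $\Lambda\ge\pi\rho$. The controller and the disturbance are active in alternate phases. The active player chooses $v$ in the closed unit ball, and

$$\dot x=\frac{\|x\|^2v-(x\cdot v)x}{\max\{\|x\|^2,\rho^2\}}.$$

The sphere $\mathcal M$ of radius $\rho$ is invariant. On it, the active player moves freely at speed at most one and can reach any point within one phase. We consider all functions on $\mathcal M$ only, with geodesic distance.

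Choose *centers* on $\mathcal M$ at mutual distance at least $4$. In part (i), take two antipodal points. In part (ii), take $m+1$ points. These exist because a maximal 4-separated subset of the equatorial ball has at least $(\rho/4)^{n-1}$ points, which can be lifted to a hemisphere. Let $b(x)$ be the distance from $x$ to the nearest center.

**(Step 2) The instances.** On a phase $[e,e']$, assign the active player the radius $\min\{1,e'-t\}$. Assign the other player the radius $\min\{t-e,\,2,\,1+e'-t\}$. This defines 1-Lipschitz functions $\gamma_u(t)$ and $\gamma_d(t)$ for the controller and the disturbance.

For a vector $a$ with one entry $a_o\in[0,1]$ for each center $o$, set $\ell=0$ and

$$q=1-\psi(b-\gamma_u),$$

$$r^a=\max\Big\{\psi(b-\gamma_d),\ \max_o\min\{a_o,\,2-\operatorname{dist}(x,o)\}-(T'-t)\Big\}.$$

These data do not depend on $a$ for $t\le T'-1$. We claim that the GRA value at $(o,0)$ is $a_o$.

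Let one player return to $o$ at full speed in each of its own phases. Stop the play if, during an opponent's phase, the distance to $o$ reaches the opponent's radius plus one. Up to that time, the distance is at most the first player's own radius. In particular it is at most $2$, so it equals $b$.

If the controller uses this strategy, then $q=1$ until the play stops, at which time $r^a=1$. If the play never stops, it ends within distance one of $o$, where $r^a\ge a_o$. If the disturbance uses the strategy, then $r^a\le a_o$ up to any stop, and $q=0$ at the stop. This proves the claim.

**(Step 3) One number per solve.** Let $s_j=2(m-j)\Lambda$. If $T_j\le s_{j-1}$, put $\mu_j(a)=0$. Otherwise choose a phase $[e,e']\subseteq[s_j,s_{j-1}]$ as follows.

For a reach solve, choose the controller's phase and put $\mu_j(a)=\max_{\mathcal M}w_j(\cdot,e')$. The controller can reach every point during this phase, and suprema commute with maxima. By (F2),

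$$w_j(\cdot,e)=\mathsf R[g_j,\mu_j(a);e'](\cdot,e).$$

For an avoid solve, choose the disturbance's phase and put $\mu_j(a)=\min_{\mathcal M}w_j(\cdot,e')$. The same identity holds with $\mathsf A$ in place of $\mathsf R$.

By induction and (F2), the restriction of $z_j$ to $\mathcal M\times[0,s_j]$ depends on $a$ only through $\mu_1(a),\dots,\mu_j(a)$. The output on $\mathcal M$ is therefore determined by $\mu(a)\in\mathbb R^N$.

**(Step 4) Two indistinguishable instances.** In part (i), the symmetry $x\mapsto-x$ exchanges $a=(1,0)$ and $a=(0,1)$. It commutes with the solves and with coordinate-free gates. Hence $\mu(1,0)=\mu(0,1)$.

In part (ii), $\mu$ is continuous. Indeed, the gates are continuous, $\mathcal M$ is compact, and solves are nonexpansive in the supremum norm. The Borsuk–Ulam theorem states that a continuous map from the $m$-sphere to $\mathbb R^N$, with $N\le m$, identifies two antipodal points. Applied to the boundary of $[0,1]^{m+1}$, it gives a boundary point $a$ with $\mu(a)=\mu(\mathbf 1-a)$.

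In both parts, two instances have the same output at some center, while their values there are $0$ and $1$.

It remains to make the instances standard. Halving the data makes them 1-Lipschitz for Euclidean distance on $\mathcal M$. Extend each halved function $g$ to $\mathbb R^n$ by

$$\min\Big\{1,\ \min_{y\in\mathcal M}\big(g(y,t)+\|x-y\|\big)\Big\}.$$

Now scale space, time, and values by $5\varepsilon\le1$. This preserves the speed bound and the classes of gates, and it gives horizon $T$. The two values differ by $5\varepsilon/2$, so their common output cannot have accuracy $\varepsilon$. ∎
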